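# Strong duality for softened correlation games: a converse and a critical network size

Claude

*Autonomous unpublished manuscript*

***Abstract*—The softened correlation game turns a penalty on output correlations into a neural network with anti-Hebbian inhibition. The network's max-min problem is known to have the same value as the original learning problem if the optimal inhibitory matrix is positive definite. We ask which local penalty functions give this equality on every dataset. When the regularizer of the excitatory connections is arbitrary, we prove that they are exactly the penalties whose gradient is positive semidefinite at every possible output correlation matrix. We then fix the usual regularizer, with any positive amount of synaptic competition, and let all inhibitory synapses share one rule. Under the usual strong convexity assumption, strong duality for all network sizes and datasets forces this rule to be that of nonnegative similarity matching, up to a constant baseline of inhibition. For the power-law rule in which inhibition settles at correlation raised to a power $\alpha\ge1$, strong duality holds on all datasets if and only if $\alpha$ is an integer or there are at most $\alpha+2$ neurons. In all our counterexamples, a noisy neural code outperforms every deterministic one.**

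***Index Terms*—neural networks, Hebbian learning, duality, positivity preservers**

## I. Introduction

Networks that combine Hebbian excitation with anti-Hebbian inhibition [1] can be derived from optimization principles by exchanging a maximum and a minimum. Pehlevan et al. [2] proved that the exchange is exact for linear similarity matching. For the nonlinear correlation game, Seung and Zung [3] obtained an upper bound.

Luther, Yang and Seung [4] replaced the hard constraint of the correlation game by a general convex penalty. They proved strong duality when the inhibitory matrix at the dual optimum is positive definite. They noted that this matrix is always positive semidefinite for nonnegative similarity matching [5]. In their experiment with another penalty it was indefinite, and yet the primal and dual values nearly agreed. One might therefore hope that strong duality holds unconditionally for a broad class of penalties.

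Here we show how small this class is. We consider local penalties, for which the update of a synapse involves only its own strength and the two neurons that it connects. We first prove a converse to the duality theorem: strong duality holds for all data and all excitatory regularizers if and only if the plasticity rule can never settle at an indefinite matrix (Theorem 1).

We then fix the excitatory regularizer used in Ref. [4], with positive synaptic competition. The quadratic penalty of Ref. [4] has a gap with three neurons and two input vectors, unless both of its thresholds vanish (Theorem 2). Changing the shape of the penalty does not help. Among strongly convex penalties shared by all inhibitory synapses, only linear weight decay toward a nonnegative baseline can avoid a gap at all network sizes (Theorem 3 and Corollary 2). Without strong convexity there are further exact rules. For power laws with exponent at least one, we find the precise network size at which strong duality is lost (Theorem 4).

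Our work draws on the theory of functions that preserve positive semidefiniteness when applied entrywise. Schoenberg [6] and Vasudeva [7] classified these functions in all dimensions. FitzGerald and Horn [8] found the critical exponent for powers in a fixed dimension. Guillot and Rajaratnam [9] and Vishwakarma [10] allowed the diagonal to be treated separately, and Ref. [9] showed that soft thresholding can destroy positive definiteness.

These matrix theorems do not by themselves produce a duality gap. Learning might never select the offending correlation matrix. Moreover, an indefinite matrix is compatible with stable activity if the offending neurons are not active together [11]. Our contribution is to construct datasets on which the global optimum cannot escape in either way. The sufficiency halves of our results are easy, and use the saddle point reasoning of Ref. [4].

## II. Local penalty functions

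There are $n$ neurons and $T$ input vectors. The input matrix $U$ and the $n\times T$ output matrix $X$ are entrywise nonnegative, and we absorb a factor $T^{-1/2}$ into each. The rows of $X$ are written $x_i$ and its columns $\mathbf x(t)$. Inner products and norms of matrices are Frobenius.

Following Ref. [4], define

$$\mathcal F(W,L,X)=\langle W,XU^\top\rangle-\Phi(W)-\tfrac12\left[\langle L,XX^\top\rangle-\Psi(L)\right],$$

where $\Phi$ is continuous and strongly convex. Let $\Phi^*$ and $\Psi^*$ be the Legendre transforms over $W\ge0$ and $L\ge0$. The primal objective is

$$F(X)=\Phi^*(XU^\top)-\tfrac12\Psi^*(XX^\top),$$

and weak duality states that

$$F_{\rm opt}=\max_{X\ge0}F(X)\ \le\ \sup_{W\ge0}\,\inf_{L\ge0}\,\sup_{X\ge0}\mathcal F=R_{\rm opt}.\tag{1}$$

*Strong duality* means equality in Eq. (1), and a *gap* means strict inequality.

**Definition 1.** A penalty is *local* if $\Psi(L)=\sum_{ij}\Psi_{ij}(L_{ij})$, where $\Psi_{ij}=\Psi_{ji}$ has a continuous derivative on $[0,\infty)$ that increases strictly to infinity.

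The corresponding plasticity rule is $\Delta L_{ij}\propto (XX^\top)_{ij}-\Psi_{ij}'(L_{ij})$. We have $\Psi^*(C)=\sum_{ij}\psi_{ij}(C_{ij})$ with each $\psi_{ij}$ convex. By adding constants we arrange that $\psi_{ij}(0)=0$.

The derivative $f_{ij}=\psi_{ij}'$ is the inverse of $\Psi'_{ij}$, continued by zero below $\Psi_{ij}'(0)$. Thus $f_{ij}(c)$ is the strength at which the synapse settles when its correlation is held at $c$. This function is continuous, nonnegative, nondecreasing and unbounded, and

$$f_{ij}(c')<f_{ij}(c)\quad\text{whenever } c'<c \text{ and } f_{ij}(c)>0.\tag{2}$$

Unboundedness makes $\Psi^*(XX^\top)$ grow faster than $\|X\|^2$, so the primal maxima below are attained. Ref. [4] assumes that $\Psi$ is strongly convex, which makes each $f_{ij}$ Lipschitz. We assume this only where stated.

Write $\Lambda(C)=\nabla\Psi^*(C)$ for the matrix with entries $f_{ij}(C_{ij})$. The possible output correlation matrices $XX^\top$, with $X\ge0$ and $T$ arbitrary, are called *completely positive*.

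A *pair* $(f,g)$ is a local penalty with $f_{ij}=f$ for $i\ne j$ and $f_{ii}=g$. It is defined for every $n$. For a pair we write $\psi_{ij}=\psi$ off the diagonal and $\psi_{ii}=\chi$. The quadratic penalty of Ref. [4] is

$$\Psi^*(C)=\frac1{2\mu}\left\|[C-D]^+\right\|^2,\tag{3}$$

where $D$ has $q^2$ on the diagonal and $p^2$ elsewhere. It is the pair $f(c)=[c-p^2]^+/\mu$, $g(c)=[c-q^2]^+/\mu$. The case $D=0$ gives the inhibitory rule of nonnegative similarity matching.

The excitatory regularizer of Ref. [4] is

$$\Phi(W)=\frac\gamma2\sum_{ia}W_{ia}^2+\frac\kappa2\sum_i\Big(\sum_aW_{ia}\Big)^2.\tag{4}$$

Whenever we use Eq. (4), the parameters $\gamma>0$ and $\kappa>0$ are arbitrary and fixed in advance.

## III. Random codes

We will detect gaps by allowing the outputs to be random, a standard relaxation in nonconvex duality [12]. A *random code* is a random matrix $X\ge0$ that takes finitely many values. Its objective is computed from averaged correlations,

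$$\hat F(X)=\Phi^*\big((\mathbb EX)U^\top\big)-\tfrac12\Psi^*\big(\mathbb E[XX^\top]\big).$$

**Lemma 1.** *Every random code satisfies $\hat F(X)\le R_{\rm opt}$.*

*Proof.* The inner supremum in Eq. (1) is at least $\mathbb E\mathcal F(W,L,X)$. Minimizing this expectation over $L$ and maximizing over $W$ gives $\hat F(X)$. □

**Remark 1.** Every gap below is witnessed by a random code with $\hat F(X)>F_{\rm opt}$. This has a consequence for arbitrarily large datasets. List each input vector $r$ times, and normalize by the new number of examples. A code that gives equal outputs to equal inputs still scores at most $F_{\rm opt}$. Unrestricted outputs can imitate any random code whose probabilities are multiples of $1/r$. So for all large $r$, every deterministic input-output map misses the primal optimum by a margin that does not shrink with $r$.

## IV. A converse to the duality theorem

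**Theorem 1.** *Fix $n$ and a local penalty. The following are equivalent.*

*(a) Strong duality holds for every $U\ge0$ and every strongly convex $\Phi$.*

*(b) $\Lambda(C)\succeq0$ for every completely positive $n\times n$ matrix $C$.*

Most of the proof concerns the problem with the feedforward input $B=WU$ held fixed. Put

$$H(X)=\tfrac12\Psi^*(XX^\top),\qquad G_B(X)=\langle B,X\rangle-H(X).$$

For a random code, put $\hat G_B(X)=\langle B,\mathbb EX\rangle-\frac12\Psi^*(\mathbb E[XX^\top])$. We say that $B$ *favors noise* if $\hat G_B(X)>\max G_B$ for some random code.

**Lemma 2.** *If (b) fails, then some $B\ge0$ favors noise.*

*Proof.* Setting $X_{it}=0$ wherever $B_{it}\le0$ lowers neither $G_B$ nor $\hat G_B$. Hence $[B]^+$ favors noise whenever $B$ does, and we may ignore the sign of $B$. For the same reason, an example for a subset of the neurons extends to all of them by adding zero rows.

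Passing to a minimal subset on which (b) fails, we may assume that

$$\text{all proper principal submatrices of }\Lambda(C)\text{ are positive semidefinite}\tag{5}$$

for every completely positive $C$. Suppose that no $B$ favors noise.

*Step 1: a code with exactly one positive column.* Take $Y\ge0$ with $\Lambda(YY^\top)\not\succeq0$. If the $i$th diagonal entry of this matrix is zero, append a column proportional to the $i$th unit vector. This changes only that entry, which we can make positive and arbitrarily small. Then append a small strictly positive column. A negative eigenvalue survives these changes.

If two columns $\mathbf y,\mathbf y'$ are strictly positive, replace them by

$$\mathbf y\cos\phi+\mathbf y'\sin\phi,\qquad \mathbf y'\cos\phi-\mathbf y\sin\phi,$$

increasing $\phi$ from zero until the second vector acquires a zero entry. This preserves $YY^\top$. After repeating and reordering, $\mathbf y(1)$ is strictly positive and every other column has a zero entry. The matrix $\Lambda(YY^\top)$ has a positive diagonal and is not positive semidefinite.

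*Step 2: an optimal random code with mean $Y$.* For $Z\ge0$, let $\bar H(Z)$ be the infimum of $\mathbb EH(X)$ over random codes with mean $Z$. This function is convex. It is nondecreasing in each entry, since entries of a random code can be scaled down without increasing $H$. Therefore $Z\mapsto\bar H([Z]^+)$ is finite and convex on the whole matrix space, and has a subgradient $B$ at $Y$. Since $H\ge\bar H$,

$$G_B(Z)\le\langle B,Y\rangle-\bar H(Y)\quad\text{for all }Z\ge0.\tag{6}$$

The infimum defining $\bar H(Y)$ is attained. Indeed, by Carathéodory's theorem it suffices to use codes with at most $nT+2$ values. The function $H$ is continuous, nonnegative and superlinear. So any value that escapes to infinity along a minimizing sequence contributes vanishing probability and vanishing mean, and can be dropped in the limit.

Let $X$ attain the infimum. Then $\mathbb EG_B(X)$ equals the right side of Eq. (6). By Jensen's inequality,

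$$\hat G_B(X)\ge\mathbb EG_B(X)=\max G_B.$$

As $B$ does not favor noise, $X$ maximizes $\hat G_B$, and Jensen's inequality is an equality for each $\psi_{ij}$.

Put $C=\mathbb E[XX^\top]$ and $L=\Lambda(C)$. We have $C_{ii}\ge(YY^\top)_{ii}$, so $L_{ii}>0$. By Eq. (2), $\psi_{ii}$ is strictly convex near $C_{ii}$. It follows that

$$\|x_i\|^2\text{ is nonrandom for every }i.\tag{7}$$

*Step 3: the code is not random.* Replace $X$ by a fixed $Z\ge0$ with probability $s$, and differentiate $\hat G_B$ at $s=0$. Optimality gives $Q(Z)\le\mathbb EQ(X)$, where

$$Q(Z)=\langle B,Z\rangle-\tfrac12\langle L,ZZ^\top\rangle.$$

Thus every value of $X$ maximizes $Q$ over the nonnegative orthant.

Obtain $X'$ from $X$ by replacing all columns except the first by their means. Then $C'=\mathbb E[X'X'^\top]$ is completely positive, and

$$C-C'=\sum_{t\ge2}\operatorname{Cov}\mathbf x(t).$$

From $\mathbb EQ(X')\le\mathbb EQ(X)$ we get $\langle L,C-C'\rangle\le0$.

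A nonnegative random variable with mean zero vanishes. So each covariance in the sum is supported on a proper subset of the neurons, and Eq. (5) gives $\langle\Lambda(C'),C-C'\rangle\ge0$. Subtracting,

$$\sum_{ij}\big[f_{ij}(C_{ij})-f_{ij}(C'_{ij})\big](C_{ij}-C'_{ij})\le0.$$

Every term is nonnegative, so every term is zero. By Eq. (2), $C_{ii}=C'_{ii}$ for all $i$. Hence the columns with $t\ge2$ are nonrandom. By Eq. (7), so is the first column.

We conclude that $X=Y$ and $L=\Lambda(YY^\top)$. As a function of its first column, $Q$ has Hessian $-L$ and attains its maximum at the interior point $\mathbf y(1)$. Therefore $L\succeq0$, contradicting Step 1. □

*Proof of Theorem 1.* Assume (b) and fix $W\ge0$. Let $X$ maximize $G_{WU}$, and put $L=\Lambda(XX^\top)$. The functions $G_{WU}$ and $\mathcal F(W,L,\cdot)$ have the same gradient $WU-LX$ at $X$. So $X$ satisfies the Karush-Kuhn-Tucker conditions for the second function, which is concave by (b). Consequently

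$$\sup_{Z\ge0}\mathcal F(W,L,Z)=G_{WU}(X)-\Phi(W)\le F(X)\le F_{\rm opt}.$$

Since $W$ was arbitrary, (a) follows.

If (b) fails, take $B\ge0$ and a random code $X$ from Lemma 2. Choose $U=I$ and $\Phi(W)=\|W-B\|^2/(2\epsilon)$. Then $F(Z)=G_B(Z)+\epsilon\|Z\|^2/2$ for $Z\ge0$. The maximizers stay bounded as $\epsilon\to0$, so $F_{\rm opt}\to\max G_B$. But $\hat F(X)\ge\hat G_B(X)>\max G_B$. Lemma 1 gives a gap for small $\epsilon$. □

For pairs, the criterion becomes explicit when all network sizes are allowed. Call $f$ *absolutely monotone* if $f(c)=\sum_{k\ge0}f_kc^k$ on $[0,\infty)$ with all $f_k\ge0$.

**Corollary 1.** *A pair $(f,g)$ gives strong duality for all $n$, all $U\ge0$ and all strongly convex $\Phi$ if and only if $f$ is absolutely monotone and $g\ge f$.*

Write $f[C]$ for the matrix with entries $f(C_{ij})$. We need a known form of Schoenberg's theorem. We recall the argument of Loewner and Horn [13] to make clear that completely positive test matrices suffice.

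**Lemma 3.** *If $f$ is continuous on $[0,\infty)$ and $f[C]\succeq0$ for all completely positive $C$ of all sizes, then $f$ is absolutely monotone.*

*Proof.* Let $\tilde f(c)$ be the average of $f(c+s)$ against a smooth probability density supported in $0<s<\delta$. It inherits the hypothesis, because $C+s\mathbf 1\mathbf 1^\top$ is completely positive.

Given $k$, put $v=(1,\dots,k+1)^\top$. Choose $\theta$ so that $\sum_i\theta_iv_i^j$ is zero for $0\le j<k$ and one for $j=k$. As $s\downarrow0$,

$$0\le\theta^\top\tilde f[c\mathbf 1\mathbf 1^\top+svv^\top]\theta=\tilde f^{(k)}(c)\,s^k/k!+o(s^k).$$

So all derivatives of $\tilde f$ are nonnegative. Letting $\delta\to0$, the forward differences of $f$ of every order $k\ge0$ are nonnegative. Bernstein's theorem [14, Ch. IV] states that a continuous function on $[0,\infty)$ with this property is absolutely monotone. □

*Proof of Corollary 1.* We have $\Lambda(C)=f[C]+\operatorname{diag}\big((g-f)(C_{ii})\big)$. Sufficiency follows from the Schur product theorem and Theorem 1.

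Conversely, Theorem 1 gives condition (b) for all $n$. The $2\times2$ matrix $c\mathbf 1\mathbf 1^\top$ shows that $g(c)\ge f(c)$. As in Refs. [9], [10], repeat every neuron $N$ times and test with $N$ copies of $\theta/N$. This yields

$$\theta^\top f[C]\theta+N^{-1}\sum_i\theta_i^2\,(g-f)(C_{ii})\ge0.$$

Let $N\to\infty$ and apply Lemma 3. □

## V. The quadratic penalty

The counterexample in Theorem 1 uses $\Phi$ to prescribe the input to each neuron. From now on $\Phi$ is fixed by Eq. (4). The neurons are interchangeable and choose their own features, and we control only the data.

**Theorem 2.** *Take Eqs. (3) and (4) with $\mu,\gamma,\kappa>0$. If $p=q=0$, strong duality holds for all $n$ and $U\ge0$. Otherwise some $U\ge0$ has a gap with $n=3$ and $T=2$.*

We first show that synaptic competition can imitate the selection of a single input. Given $u_1,\dots,u_m\in\mathbb R_+^T$, define

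$$V(x)=\max_l\,(u_l\cdot x)^2,\qquad J(X)=\sum_iV(x_i)-\Psi^*(XX^\top).\tag{8}$$

For a random code, put $\hat J(X)=\sum_iV(\mathbb Ex_i)-\Psi^*(\mathbb E[XX^\top])$.

**Lemma 4.** *For a local penalty and the regularizer (4), either of the following conditions implies a gap for some $U\ge0$, with the same $n$ and $T$.*

*(i) Some random code has $\hat J(X)>\max J$.*

*(ii) Some maximizer $X$ of $J$ has a strictly positive column, and $\Lambda(XX^\top)\not\succeq0$.*

*Proof.* Let $U$ contain $M$ copies of each row $\sqrt\kappa\,u_l$. Then for $X\ge0$,

$$\frac{\kappa}{\kappa+\gamma/M}\sum_iV(x_i)\le2\Phi^*(XU^\top)\le\sum_iV(x_i).$$

For the upper bound, drop the $\gamma$ term of Eq. (4). For the lower bound, spread each neuron's weight equally over the $M$ copies of its best input. Thus $2F_{\rm opt}\le\max J$, while $2\hat F(X)\to\hat J(X)$ as $M\to\infty$. Under (i), Lemma 1 gives a gap for large $M$.

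Under (ii), choose $\theta$ with $\theta^\top\Lambda(XX^\top)\theta<0$. Add $\pm s\theta$ to the positive column, with equal probabilities. For small $s$ this is a random code. Its mean is $X$, and its correlation matrix is $XX^\top+s^2\theta\theta^\top$. The penalty strictly decreases for small $s$, so (i) holds. □

*Proof of Theorem 2.* If $D=0$, then $\Lambda(C)=C/\mu$ and Theorem 1 applies. Otherwise take the row vectors

$$\xi_1=(2,1),\qquad\xi_2=(1,2),\qquad\xi_3=3\xi_1+3\xi_2,$$

and put $K=\sum_l\xi_l^\top\xi_l\succ0$. By the Cauchy-Schwarz inequality,

$$V_0(x):=\max_l\frac{(\xi_lKx^\top)^2}{\xi_lK\xi_l^\top}\le xKx^\top,$$

with equality exactly when $x$ is a multiple of some $\xi_l$.

Choose $u_l=s\,\xi_lK/(\mu\,\xi_lK\xi_l^\top)^{1/2}$, where $s$ is large. Then

$$\mu s^{-4}J(sX)=\sum_iV_0(x_i)-\tfrac12\left\|[XX^\top-D/s^2]^+\right\|^2.\tag{9}$$

As $s\to\infty$, the maximizers of Eq. (9) stay bounded, and the function converges locally uniformly to

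$$\sum_iV_0(x_i)-\tfrac12\|X^\top X\|^2\le\tfrac12\|K\|^2-\tfrac12\|X^\top X-K\|^2.$$

The limit attains $\|K\|^2/2$ exactly when $X^\top X=K$ and each row is a multiple of some $\xi_l$. The three matrices $\xi_l^\top\xi_l$ are linearly independent, so the rows must then be $\xi_1,\xi_2,\xi_3$ in some order. After relabeling, the maximizers of Eq. (9) therefore satisfy $x_i\to\xi_i$.

For large $s$ they are strictly positive, and $\Lambda(s^2XX^\top)=(s^2XX^\top-D)/\mu$. There are vectors $\theta\to(3,3,-1)^\top$ with $X^\top\theta=0$. For these,

$$\theta^\top\Lambda(s^2XX^\top)\theta=-\theta^\top D\theta/\mu\ \to\ -(19q^2+6p^2)/\mu<0.$$

Apply Lemma 4(ii). □

## VI. Rigidity of the anti-Hebbian rule

We now show that the restriction on $f$ in Corollary 1 survives when $\Phi$ is fixed. We assume the growth condition

$$g(2c)/\psi(c)\to0\quad\text{as }c\to\infty.\tag{10}$$

It holds automatically if $\Psi$ is strongly convex, because then $g(2c)=O(c)$, while always $\psi(c)/c\to\infty$. It also holds for $f(c)=g(c)=c^\alpha$ with any $\alpha>0$.

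**Theorem 3.** *Take the regularizer (4) with $\gamma,\kappa>0$, and a pair $(f,g)$ satisfying Eq. (10). If $f$ is not absolutely monotone, there is a gap for some $n$ and some $U\ge0$.*

**Corollary 2.** *Take the regularizer (4) with $\gamma,\kappa>0$, and a pair $(f,g)$ with $\Psi$ strongly convex. If strong duality holds for all $n$ and all $U\ge0$, then $f(c)=f_0+c/\mu$ for some $f_0\ge0$ and $\mu>0$. Conversely, such an $f$ gives strong duality for all $n$ and $U\ge0$ whenever $g\ge f$.*

*Proof.* An unbounded Lipschitz power series with nonnegative coefficients has degree one. Apply Theorem 3 and Corollary 1. □

In other words, the inhibitory synapses must settle where the rule $\Delta L_{ij}\propto (XX^\top)_{ij}-\mu(L_{ij}-f_0)$ does. This is the similarity matching rule with a constant baseline $f_0$.

To prove the theorem, we embed the example of Lemma 2 in a large network, replacing each neuron by a population. Each neuron is also offered a private input vector to which it can respond strongly. This response nearly fixes its feedforward weight, so that its input on the remaining, shared examples is nearly prescribed. The main task is to show that a global optimum assigns exactly one neuron to each private input.

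*Proof of Theorem 3.* By Lemma 3, $f[C]\not\succeq0$ for some completely positive matrix of some size $k$. Apply Lemma 2 to $k$ neurons with the pair $(f,f)$. We obtain a $k\times T_0$ matrix $B\ge0$ with rows $b_a$, and a random code $Z$ with rows $Z_a$. For sufficiently small $\epsilon>0$,

$$\hat\Gamma:=2\hat G_B(Z)-\epsilon\,\mathbb E\|Z\|^2\ >\ 2\max G_B=:\Gamma.\tag{11}$$

These objects stay fixed, and $G_B$ always refers to this small network.

*Step 1: the size of the private response.* Since $g$ is unbounded and $\prod_j(1+j^{-2})$ is finite, infinitely many integers $j$ satisfy

$$g((j+1)^4)\ge(1+j^{-2})\,g(j^4)>0.$$

All limits below are along these $j$. Choose $\rho>0$ with $\rho^2\in[j^4,(j+1)^4]$ such that

$$\lambda:=g(\rho^2)=(1+\tfrac12j^{-2})\,g(j^4).$$

Put $A=\lambda\rho^2-\chi(\rho^2)$ and

$$\Delta(c)=A-\lambda c+\chi(c)=\int_{\rho^2}^c(g(s)-\lambda)\,ds\ge0.$$

Outside $[j^4,(j+1)^4]$ we have $|g-\lambda|\ge\lambda/(3j^2)$. This interval has length at most $15\rho^2/j$. Hence for $\tau\ge0$,

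$$\Delta(\tau\rho^2)\ge\frac{\lambda j^2}{3}\Big[|\tau-1|-\frac{15}j\Big]^+.\tag{12}$$

*Step 2: the data.* Let $N=\lfloor\lambda/\epsilon\rfloor$, $n=kN$ and $T=T_0+n$. Then $N\to\infty$, $\lambda/N\ge\epsilon$ and $\lambda/N\to\epsilon$.

Write a row of $X$ as $x=(z,v)$, with shared part $z\in\mathbb R_+^{T_0}$ and private part $v\in\mathbb R_+^n$. Give each label $l=1,\dots,n$ a type $a(l)\in\{1,\dots,k\}$, using each type $N$ times. In Eq. (8), take

$$u_l=\Big(\frac{N}{\rho\sqrt\lambda}\,b_{a(l)},\ \sqrt\lambda\,e_l\Big),$$

where $e_l$ is the $l$th unit vector. Then

$$(u_l\cdot x)^2=\lambda v_l^2+2N\frac{v_l}\rho\,b_{a(l)}\cdot z+\frac{N^2}{\lambda\rho^2}(b_{a(l)}\cdot z)^2.\tag{13}$$

*Step 3: a random code.* Give neuron $l$ the row $(Z_{a(l)},w_le_l)$, where $w_l=(\rho^2-\mathbb E\|Z_{a(l)}\|^2)^{1/2}$. Its expected squared norm is $\rho^2$, and $w_l/\rho\to1$. Distinct neurons are correlated only through their shared parts. Since $\psi\ge0$, the total off-diagonal penalty is at most $N^2\sum_{a,a'}\psi(\mathbb E[Z_a\cdot Z_{a'}])$. Eq. (13) now gives

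$$\hat J\ge nA+N^2\big(\hat\Gamma-o(1)\big).\tag{14}$$

*Step 4: the structure of a deterministic optimum.* Let $X$ maximize $J$, and let the label $l(i)$ attain $V(x_i)$. Setting the other private entries of $x_i$ to zero preserves $V(x_i)$ and cannot increase the penalty. So we may assume that $x_i=(z_i,w_ie_{l(i)})$.

Write $\tau_i=\|x_i\|^2/\rho^2$ and $b^{(i)}=b_{a(l(i))}$. Define

$$d_i=\big[V(x_i)-\chi(\|x_i\|^2)-A\big]/N.$$

By Eq. (13),

$$d_i=-\frac{\Delta(\tau_i\rho^2)}N-\frac\lambda N\|z_i\|^2+2\frac{w_i}\rho\,b^{(i)}\cdot z_i+\frac{N}{\lambda\rho^2}(b^{(i)}\cdot z_i)^2.\tag{15}$$

The other $n-1$ neurons leave some label $l$ unused. Neuron $i$ could switch to $(0,\rho e_l)$, which is orthogonal to all the other rows and contributes at least $A$ to $J$. Optimality therefore implies

$$Nd_i\ge2\sum_{i'\ne i}\psi(x_i\cdot x_{i'})\ge0.\tag{16}$$

Let $\beta=\max_a\|b_a\|$. For large $j$, the last term of Eq. (15) is at most $\epsilon\|z_i\|^2/2$. Also $w_i/\rho\le\sqrt{\tau_i}$. Thus

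$$0\le d_i+\frac{\Delta(\tau_i\rho^2)}N\le2\beta\sqrt{\tau_i}\,\|z_i\|-\frac\epsilon2\|z_i\|^2\le\frac{2\beta^2\tau_i}\epsilon.\tag{17}$$

Combining this with Eq. (12) and $d_i\ge0$ gives

$$|\tau_i-1|\le\frac{15}j+\frac{6\beta^2\tau_i}{\epsilon^2j^2}.$$

So $\tau_i\to1$ uniformly in $i$. By Eq. (17), $\|z_i\|$ and $d_i$ are uniformly bounded. It follows that $w_i/\rho\to1$ uniformly.

If two neurons shared a label, their inner product would exceed $\rho^2/2$ for large $j$. Eq. (16) would then give $\psi(\rho^2/2)=O(N)=O(g(\rho^2))$, contrary to Eq. (10). So for large $j$ the labels are distinct, and each type has exactly $N$ neurons.

*Step 5: the value of this optimum.* Let $\bar z_a$ be the average of $z_i$ over the neurons of type $a$. Using Eq. (15), the boundedness of the $z_i$, and then the convexity of $\psi$,

$$\begin{aligned}
J(X)-nA&=N\sum_id_i-\sum_{i\ne i'}\psi(z_i\cdot z_{i'})\\
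&\le2N\sum_ib^{(i)}\cdot z_i-\sum_{i,i'}\psi(z_i\cdot z_{i'})+o(N^2)\\
&\le N^2\Big[2\sum_ab_a\cdot\bar z_a-\sum_{a,a'}\psi(\bar z_a\cdot\bar z_{a'})\Big]+o(N^2)\\
&\le N^2\big(\Gamma+o(1)\big).
\end{aligned}$$

By Eqs. (11) and (14), $\hat J>\max J$ for large $j$. Apply Lemma 4(i). □

## VII. A critical network size

Theorem 3 does not say how many neurons are needed for a gap. We can answer this exactly for the rule $\Delta L_{ij}\propto(XX^\top)_{ij}-L_{ij}^{1/\alpha}$ with $\alpha\ge1$.

**Theorem 4.** *Take the regularizer (4) with $\gamma,\kappa>0$, and let $f(c)=g(c)=c^\alpha$ with $\alpha\ge1$. For a network of $n$ neurons, strong duality holds for every $U\ge0$ if and only if $\alpha$ is an integer or $n\le\alpha+2$. In all other cases there is a gap with $T=2$.*

For example, when $\alpha=10.5$ there is no gap on any dataset with twelve neurons. With thirteen neurons there is a gap on a dataset of two input vectors.

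The proof needs data that make all the neurons slightly different at the global optimum. For $T=2$, write a row as $x=(r,y)$ in the orthonormal basis $(1,1)/\sqrt2$, $(1,-1)/\sqrt2$. The nonnegative quadrant becomes $|y|\le r$.

**Lemma 5.** *Let $f(c)=g(c)=c^\alpha$ with $\alpha>1$, and let $n\ge2$. There is a sequence $\delta\downarrow0$, with nonnegative vectors $u_1,\dots,u_n$ for each $\delta$, such that maximizers of $J$ satisfy $r_i\to1$ and $y_i/\delta\to\eta_i$ for distinct numbers $\eta_1,\dots,\eta_n$.*

*Proof.* Shift and scale the numbers $(n+1)^l$, $l=1,\dots,n$, to obtain a set $\mathcal A=\{a_1,\dots,a_n\}$ with $\sum_la_l=0$ and $\sum_la_l^2=1$. Expansions in base $n+1$ are unique. Hence any list of $n$ elements of $\mathcal A$ with sum zero contains each element exactly once.

In the new coordinates, take

$$u_l=\Big(\sqrt n-\frac{\alpha\delta^4a_l^2}{2\sqrt n},\ \frac{\alpha\delta^3a_l}{\sqrt n}\Big).$$

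These vectors lie in the quadrant for small $\delta$. On the quadrant, $V(x)=nr^2+v(x)$, where

$$v(x)=\alpha\max_{a\in\mathcal A}\big(2\delta^3ary-\delta^4a^2r^2\big)+O(\delta^6r^2).\tag{18}$$

Write

$$\psi(c)=\frac{c^{\alpha+1}}{\alpha+1}=\frac1{\alpha+1}+\frac{c^2-1}2+\omega(c).$$

Then $\omega(1)=0$ and $\omega'(c)=c^\alpha-c$. The ratio $\omega(c)/(c-1)^2$ is positive, tends to $(\alpha-1)/2$ at $c=1$, and diverges at infinity. It is therefore bounded below by a positive constant on $[0,\infty)$.

Put $m_0=\sum_ir_i^2$, $m_1=\sum_ir_iy_i$ and $m_2=\sum_iy_i^2$. For $C=XX^\top$ we have $\|C\|^2=m_0^2+2m_1^2+m_2^2$. So maximizing $J$ is the same as minimizing

$$E=\tfrac12(m_0-n)^2+m_1^2+\tfrac12m_2^2+\sum_{ij}\omega(C_{ij})-\sum_iv(x_i).$$

The trial code $x_i=(1,\delta a_i)$ gives

$$E=-\tfrac12\alpha\delta^4+o(\delta^4).\tag{19}$$

In particular $E\le0$ at a minimizer, for small $\delta$. Eq. (18) and the Cauchy-Schwarz inequality then give

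$$\tfrac12(m_0-n)^2+m_1^2+\tfrac12m_2^2+\sum_{ij}\omega(C_{ij})=O\big(\delta^3\sqrt{m_0m_2}+\delta^6m_0\big).$$

Since $m_2\le m_0$, this yields first $m_0=O(1)$ and then $m_2=O(\delta^2)$. Hence every term on the left is $O(\delta^4)$. In particular $m_1=O(\delta^2)$ and $C_{ii}=1+O(\delta^2)$. It follows that

$$y_i=O(\delta),\qquad r_i=1+O(\delta^2),\qquad\sum_iy_i=O(\delta^2).$$

Pass to a sequence along which $y_i/\delta\to\eta_i$ and $(r_i-1)/\delta^2\to\sigma_i$. Then $\sum_i\eta_i=0$. Put $S=\sum_i\eta_i^2$. Since $\max_a(2a\eta-a^2)=\eta^2-\operatorname{dist}(\eta,\mathcal A)^2$,

$$\liminf\frac E{\delta^4}\ge\frac{S^2}2+\frac{\alpha-1}2\sum_{ij}(\sigma_i+\sigma_j+\eta_i\eta_j)^2-\alpha S+\alpha\sum_i\operatorname{dist}(\eta_i,\mathcal A)^2.$$

Because $\sum_i\eta_i=0$, the double sum equals $\sum_{ij}(\sigma_i+\sigma_j)^2+S^2$. So the right side is at least

$$-\frac\alpha2+\frac\alpha2(S-1)^2+\alpha\sum_i\operatorname{dist}(\eta_i,\mathcal A)^2.$$

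Comparison with Eq. (19) shows that every $\eta_i$ lies in $\mathcal A$. Their sum is zero, so they are distinct. □

*Proof of Theorem 4.* FitzGerald and Horn [8] proved the following for $n\ge2$. If an $n\times n$ positive semidefinite matrix has nonnegative entries, then its entrywise power with any positive exponent $\alpha\ge n-2$ is positive semidefinite. The Schur product theorem gives the same conclusion for integer $\alpha$, and the case $n=1$ is trivial. In these cases Theorem 1 gives strong duality.

Now let $\alpha$ be a noninteger with $n>\alpha+2$. The maximizers in Lemma 5 lie in the interior of the quadrant for small $\delta$. With $\xi_i=y_i/(\delta r_i)\to\eta_i$, they satisfy

$$\Lambda(XX^\top)_{ij}=r_i^\alpha r_j^\alpha(1+\delta^2\xi_i\xi_j)^\alpha.$$

We finish with the binomial expansion used in Ref. [8]. Put $k=\lfloor\alpha\rfloor+2\le n-1$, so that $\binom\alpha k<0$. Choose $\theta$ so that $\sum_i\theta_i\xi_i^l$ is zero for $0\le l<k$ and one for $l=k$. The limiting Vandermonde matrix is invertible, so $\theta$ can be kept bounded as $\delta\to0$. Then

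$$\sum_{ij}\theta_i\theta_j(1+\delta^2\xi_i\xi_j)^\alpha=\sum_{l\ge0}\binom\alpha l\delta^{2l}\Big(\sum_i\theta_i\xi_i^l\Big)^2=\binom\alpha k\delta^{2k}+O(\delta^{2k+2}).$$

This is negative for small $\delta$. Hence $\Lambda(XX^\top)\not\succeq0$, and Lemma 4(ii) gives a gap. □

## VIII. Conclusion

Positive definiteness entered Ref. [4] as a sufficient condition, to be checked after learning. For local penalties we have shown that a guarantee made before seeing the data and the excitatory regularizer requires positive semidefiniteness at every possible correlation matrix. With the competitive regularizer fixed and the penalty strongly convex, a shared inhibitory rule has such a guarantee at all network sizes only if it is the similarity matching rule with a constant baseline. Dropping strong convexity admits all absolutely monotone rules. It also admits rules that are exact up to an arbitrarily large network size and then fail.

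These are worst-case statements about exact equality. They do not estimate the size of the gap, and they are consistent with the near equality observed on MNIST in Ref. [4].

Several cases remain open when $\Phi$ is fixed. Our constructions require $\kappa>0$, and Theorem 3 requires the growth condition (10). For absolutely monotone $f$, we have not determined which functions $g$ that fall below $f$ still give strong duality. For power laws with $0<\alpha<1$, Theorem 3 produces a gap but does not identify the smallest network that has one.
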